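# Local Stabilization of Generic Angle-constrained Planar Formations on Undirected Graphs using Bearing-only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which generic planar formations can be locally stabilized when each agent's velocity is a fixed function of the bearings it currently measures in its own frame. The sensing graph is connected and undirected, and all angles between neighbors are specified. We prove that a formation at rest can be stabilized exponentially by a continuously differentiable law, or robustly by a continuous law, if and only if the graph satisfies a counting condition. In that case a bisector law, with at most two angles per agent and gains computed offline, gives local exponential or finite-time convergence without collisions. A rigid graph satisfies the condition exactly when it has at most four separated ears, the simplest ear being a vertex of degree two. Thus every globally rigid graph qualifies, while five triangles on a common edge do not. The obstruction disappears in motion: on every rigid graph, a generic shape can be locally exponentially stabilized while it translates, for any velocity outside finitely many lines.

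## I. Introduction

Work on angle-constrained formations can be sorted by two choices: what an agent may know, and which sensing graphs are allowed.

An agent with a camera and no compass knows only the angles between its neighbors. Control laws that use nothing else are known for triangles [2], for cycles [1], and for formations grown from a triangle by adding one agent at a time [3]. These laws move agents along angle bisectors, and their proofs depend on the special structure of the graph.

General graphs have been handled with more information. The gradient law of [4] uses relative positions. The frame-free laws of [5], [6] add dynamics that align the agents' frames. Rigidity is the condition for the angles to determine the shape [4], [6]. It does not tell us whether the agents can restore that shape, because a moving agent disturbs angles at its neighbors that it cannot see. A related gap for directed distance-based control is studied in [7].

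Zhao, Lin, Peng, Chen and Lee [1] left open the control of generic formations in which an agent may carry several angles. We solve the local version of this problem for undirected graphs in the plane. As in [1], there is no communication, memory, clock or common frame, and the graph need not be rigid. For generic targets we prove the following.

1. Exponential or robust stabilization at rest is possible exactly when the graph satisfies the count (5). In that case the law of [1], applied to at most two angles per agent with suitable gains, already succeeds (Theorem 1).
2. A rigid graph satisfies the count exactly when it has at most four separated ears (Theorem 2). Hence rigidity is not sufficient, even for triangulated graphs.
3. Rigidity is sufficient if the formation translates, for all velocities outside finitely many lines (Theorem 3).

The main step is to choose and order the angles so that a certain nonsymmetric matrix has nonzero leading principal minors. Obtaining gains from such minors is an idea of Fisher and Fuller [8], used for distance-based formations in [9]. Lemma 2 is a pinned analogue of the fact that planar rigidity circuits are rigid. It uses parallel redrawings [11] and is close to the two-color case of [10]. Necessity uses the degree obstruction behind Brockett's condition [12]. Moving a formation by velocities expressed in locally measured vectors follows [13].

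Section II states the problem, and Section III proves the lemmas. Section IV characterizes stabilizability. Section V treats rigid formations at rest and in translation. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

We identify the plane with $\mathbb C$ and write $\iota=\sqrt{-1}$. Ranks and dimensions are over $\mathbb R$. The all-ones vector is $\mathbf 1$, and $\mathbb C^S\subseteq\mathbb C^n$ consists of the vectors that vanish outside $S$. The vectors in $\mathbb R^F$ with zero sum form the subspace $\mathbb R_0^F$.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph on $n\ge3$ agents. For $S\subseteq\mathcal V$, let $\mathcal G[S]$ be the induced subgraph, and let $\mathcal E_S$ be the set of edges with at least one end in $S$.

For $F\subseteq\mathcal E$, let $r(F)$ be the rank of its generic planar distance rigidity matrix. By Laman's theorem [14], this is the largest size of a subset of $F$ in which any $k\ge2$ vertices span at most $2k-3$ edges. The graph is *rigid* if $r(\mathcal E)=2n-3$.

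### A. Angle-constrained Target Formation

Agent $i$ has position $z_i$ and dynamics $\dot z_i=u_i$. For each neighbor $j$ it measures $g_{ij}=(z_j-z_i)/|z_j-z_i|$ in its own frame.

An *angle* is a triple $l=(i;j,k)$, where $j\ne k$ are neighbors of $i$. It has *apex* $i$, *sides* $ij$ and $ik$, and value $\theta_l=\arg(g_{ik}/g_{ij})$. Let $\mathcal A(S)$ be the set of angles with apex in $S$.

The target is a configuration $p\in\mathbb C^n$, and a star denotes evaluation at $p$. Near $p$, the errors $\delta_l=\theta_l-\theta_l^*$ of all angles form a vector $\delta$.

**Assumption 1.** The target is generic: the $2n$ real coordinates of $p$ are algebraically independent over $\mathbb Q$.

This excludes a set of measure zero and is assumed throughout.

For a set $B$ of angles, let $J_B$ be the Jacobian of $(\theta_l)_{l\in B}$ at $p$. The words *independent* and *basis* refer to its rows. We call $B$ *assignable* if it is independent and no agent is the apex of more than two of its members.

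The entries of these Jacobians are rational functions over $\mathbb Q$ of the coordinates, so their ranks are constant near $p$. Consequently, near $p$, the errors of any set of angles are smooth functions of the errors of any basis of that set.

### B. Admissible Laws and the Proposed Control Law

A law is *admissible* if each $u_i$ is a continuous function of the bearings measured by agent $i$, and this function commutes with rotations. Near $p$ this means
$$u_i=g_{ij_i}\,U_i(\delta^{(i)}).\tag{1}$$
Here $j_i$ is a fixed neighbor, $\delta^{(i)}$ lists the errors at agent $i$, and $U_i$ is continuous and complex-valued.

An admissible law is *exponentially stabilizing* if the $U_i$ are $C^1$, the point $p$ is Lyapunov stable, and there are $c,\lambda>0$ with $\|\delta(t)\|\le ce^{-\lambda t}\|\delta(0)\|$ for all $z(0)$ near $p$.

It is *robustly stabilizing* if, for some $\mu>0$, the point $p$ is Lyapunov stable for the solutions of
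$$\|\dot z-u(z)\|\le\mu\|u(z)\|,\tag{2}$$
and $\delta(t)\to0$ along all such solutions that start near $p$. This asks for no rate of convergence, only for tolerance of arbitrarily small relative velocity errors. Both notions force $U_i(0)=0$.

Given a set $B$ of angles, real gains $\kappa_l$ and $a\in(0,1]$, we use the law
$$\dot z_i=\sum_{l=(i;j,k)\in B}\kappa_l\,\mathrm{sgn}(\varepsilon_l)|\varepsilon_l|^a\,(g_{ij}+g_{ik}),\qquad \varepsilon_l=\cos\theta_l-\cos\theta_l^*.\tag{3}$$

**Remark 1.** On a cycle, with all angles and unit gains, (3) is the law of [1]. Sums of two bisector terms appear in [3]. Here $B$ and the gains are computed offline from $(\mathcal G,p)$, and the gains may have either sign. Running the law requires only local bearings.

For $l=(i;j,k)$, let $b_l\in\mathbb C^n$ have the entry $g^*_{ij}+g^*_{ik}$ at $i$ and zeros elsewhere. The matrix that governs (3) is
$$M_B=[\,d\theta_l(b_{l'})\,]_{l,l'\in B},$$
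with differentials taken at $p$.

## III. Preliminary Results

Orient each edge $e=ij$ and put $\Delta_ez=z_j-z_i$. Let $\varphi_e$ be a smooth argument of $\Delta_ez$ near $p$. Its differential at $p$ is
$$\psi_e(x)=\operatorname{Im}(\Delta_ex/\Delta_ep),$$
and $d\theta_{(i;j,k)}=\psi_{ik}-\psi_{ij}$. Each $\psi_e$ vanishes on $p$ and on translations, and $\psi_e(\iota p)=1$. For $y\in\mathbb R^F$ write $\omega_y=\sum_ey_e\psi_e$.

The forms $x\mapsto\psi_e(\iota x)$ are nonzero multiples of the rows of the distance rigidity matrix. Hence the $\psi_e$ with $e\in F$ span a space of dimension $r(F)$. The $\omega_y$ with $y\in\mathbb R^F_0$ are the members of this space that vanish at $\iota p$.

Put $\rho(S)=\operatorname{rank}J_{\mathcal A(S)}$. If $\mathcal G[S]$ is connected, the rows of $J_{\mathcal A(S)}$ span all differences $\psi_e-\psi_f$ with $e,f\in\mathcal E_S$. Therefore
$$\rho(S)=r(\mathcal E_S)-1\quad\text{if }\mathcal G[S]\text{ is connected}.\tag{4}$$
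In particular, a basis of all angles has $m=r(\mathcal E)-1$ members.

**Lemma 1** (Rado's theorem, deficiency form [15, Section 11.2]). *Let $Y_1,\dots,Y_s$ be finite sets of vectors. The largest number of independent vectors that can be chosen, at most one from each set, is*
$$\min_{I\subseteq\{1,\dots,s\}}\Big(\operatorname{rank}\bigcup_{i\in I}Y_i+s-|I|\Big).$$

For $F\subseteq\mathcal E$ and $Z\subseteq\mathcal V$, define
$$\Sigma(F,Z)=\{y\in\mathbb R_0^F:\ \omega_y\text{ vanishes on }\mathbb C^{\mathcal V\setminus Z}\}.$$
These are the dependencies among the differences $\psi_e-\psi_f$ when the agents in $Z$ are pinned. A nonzero member is *minimal* if its support is inclusion-minimal. As in any subspace of $\mathbb R^F$, the minimal members span. We regard a support as a graph without isolated vertices.

**Lemma 2.** *Let $y\in\Sigma(F,Z)$ be minimal, and let $H$ be a connected component of its support.*

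*(i) If $H$ has at most one vertex in $Z$, then the restriction $y'$ of $y$ to $H$ has zero sum and $\omega_{y'}=0$.*

*(ii) Suppose $H$ has at least two vertices in $Z$. If $x\in\mathbb C^{\mathcal V\setminus Z}$ and $\psi_e(x)$ is the same for all $e$ in the support of $y$, then $x$ vanishes on the vertices of $H$.*

*Proof.* (i) The form $\omega_{y'}$ depends on the position of at most one vertex, and it vanishes on translations. Hence it is zero. Evaluating at $\iota p$ gives the zero sum.

(ii) Replace $F$ by the support of $y$, so that $\Sigma(F,Z)=\mathbb Ry$. Let
$$\mathcal L=\mathbb C^{\mathcal V\setminus Z}+\mathbb Cp+\mathbb C\mathbf 1,\qquad\varphi=(\varphi_e)_{e\in F}.$$
For $q\in\mathcal L$ near $p$, the space $\mathcal L$ is unchanged when $p$ is replaced by $q$. So the annihilator of $d_q\varphi(\mathcal L)$ is the space $\Sigma_q$, defined like $\Sigma(F,Z)$ but at $q$.

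The space $\Sigma_q$ is the kernel of a matrix that is rational in $q$ over $\mathbb Q$. By genericity it has dimension one for all $q$ near $p$. The constant rank theorem now shows that $\varphi$ maps a neighborhood of $p$ in $\mathcal L$ onto a hypersurface, whose normal line at $\varphi(q)$ is $\Sigma_q$.

Let $t$ be the common value of the $\psi_e(x)$, and put $x'=x-\iota tp\in\mathcal L$. The numbers $c_e=\Delta_ex'/\Delta_ep$, $e\in F$, are real. For small real $s$, the configuration $q=p+sx'$ satisfies $\Delta_eq=(1+sc_e)\Delta_ep$. Thus $\varphi(q)=\varphi(p)$, and so $\Sigma_q=\mathbb Ry$. This means that
$$\sum_{e\in F}\frac{y_e}{1+sc_e}\,\psi_e=0\quad\text{on }\mathcal L.$$
Differentiating at $s=0$ gives $(c_ey_e)_e\in\mathbb Ry$. Hence all the $c_e$ equal one number $c$.

It follows that $x-(c+\iota t)p$ is constant on the vertices of $H$. Since $x$ vanishes at two of these vertices, both $c+\iota t$ and the constant are zero. ∎

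A sequence of angles is *connected* if each member after the first shares a side with an earlier member.

**Lemma 3.** *If $T$ is a connected assignable sequence, then $\det M_T\ne0$.*

*Proof.* Let $F$ be the set of sides of $T$. By independence, each angle after the first has exactly one new side. Declare one side of the first angle to be new as well. Then $|F|=|T|+1$, and the coefficient vectors of the forms $d\theta_l=\psi_{ik}-\psi_{ij}$ are a basis of $\mathbb R_0^F$. Independence says that $y\mapsto\omega_y$ is injective on $\mathbb R_0^F$. Let $k(S)$ count the members of $T$ with apex in $S$.

*Step 1: $\dim\Sigma(F,Z)\le k(Z)$ for every $Z$.*

Assume $\Sigma(F,Z)\neq0$. Let $F_0$ be the union of the supports of its minimal members, and let $U$ be the set of vertices of $F_0$ outside $Z$. Injectivity excludes case (i) of Lemma 2. By case (ii), any $x\in\mathbb C^U$ with $\psi_e(x)$ constant on $F_0$ is zero.

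Hence the pairing $(y,x)\mapsto\omega_y(x)$ on $\mathbb R_0^{F_0}\times\mathbb C^U$ has rank $2|U|$. Its left kernel is $\Sigma(F,Z)$, so
$$\dim\Sigma(F,Z)=|F_0|-1-2|U|.$$
With at most one exception, each edge of $F_0$ is the new side of an angle, and the apex of that angle lies in $U\cup Z$. Thus $|F_0|-1\le k(U)+k(Z)\le2|U|+k(Z)$, which proves the claim.

*Step 2: motion along sides.*

Replace each column $J_Tb_l$ of $M_T$ by $J_Tx_l$, where $x_l$ is supported at the apex of $l=(i;j,k)$ and equals either $p_j-p_i$ or $p_k-p_i$ there. For such a choice $\tau$ of one side per angle, let $d_\tau\in\mathbb Q(p)$ be the resulting determinant. Here $\mathbb Q(p)$ is the field generated by the real coordinates of $p$.

The two sides of an angle span the plane. So the candidate columns of any set of angles with apex set $S$ span $J_T(\mathbb C^S)$. By Step 1,
$$\dim J_T(\mathbb C^S)=|T|-\dim\Sigma(F,\mathcal V\setminus S)\ge k(S).$$
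Lemma 1 gives a choice $\tau$ with $d_\tau\ne0$.

*Step 3: motion along bisectors.*

By multilinearity,
$$\det M_T=\sum_\tau d_\tau\prod_{l\in T}|\Delta_{\tau(l)}p|^{-1}.$$
Take two different choices, and consider the last angle at which they differ. Its new side occurs in no earlier angle. The exponents of that side's length in the two products therefore differ by one. So the terms of the sum involve distinct square-free products of edge lengths.

The squared lengths are pairwise nonproportional irreducible polynomials over $\mathbb Q$. Hence no nonempty product of distinct ones is a square in $\mathbb Q(p)$. By the standard fact on multiquadratic extensions, the square-free products of the lengths are linearly independent over $\mathbb Q(p)$. Since some $d_\tau\ne0$, the sum is nonzero. ∎

**Lemma 4.** *For every assignable set there is an ordered assignable set $B$, with the same number of angles at each agent, such that all leading principal minors of $M_B$ are nonzero.*

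*Proof.* Start a sequence $T_1$ with any member of the set. Suppose an unused member $l=(i;j,k)$ has its apex on a side $ih$ of some angle in $T_1$. If $h\in\{j,k\}$, append $l$ to $T_1$.

Otherwise $(i;h,j)$ and $(i;h,k)$ are angles, because the graph is undirected, and
$$d\theta_l=d\theta_{(i;h,k)}-d\theta_{(i;h,j)}.$$
At least one of these two forms lies outside the span of the differentials of the other members. Replace $l$ by the corresponding angle and append it. This preserves independence and all apexes.

When no such $l$ remains, start $T_2$ with any unused member, and continue in the same way. Each $T_s$ is connected. For $s<t$, no apex of $T_t$ lies on a side of $T_s$, so $d\theta_l(b_{l'})=0$ for $l\in T_s$ and $l'\in T_t$.

Thus $M_B$ is block triangular in the order $T_1,T_2,\dots$. Each leading minor is a product of determinants of connected assignable sequences, and these are nonzero by Lemma 3. ∎

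For $S\subseteq\mathcal V$, put $N(S)=\sum_C(r(\mathcal E_C)-1)$, where $C$ runs over the vertex sets of the components of $\mathcal G[S]$. By (4), $\rho(S)\le N(S)$.

**Lemma 5.** *For $W\subseteq\mathcal V$, the largest assignable subset of $\mathcal A(W)$ has size*
$$\min_{S\subseteq W}\big(N(S)+2|W\setminus S|\big).$$

*Proof.* Apply Lemma 1 to the differentials of the angles at each agent of $W$, listing each agent twice. This gives the stated formula with $\rho$ in place of $N$.

Let $h(S)\le\rho(S)$ be the rank of $J_{\mathcal A(S)}$ restricted to $\mathbb C^S$. It suffices to find, for each $S$, a subset $S'\subseteq S$ with
$$N(S')+2|S\setminus S'|\le h(S).$$
We use induction on $|S|$. The angles at one component of $\mathcal G[S]$ involve no vertex of another, so $h(S)=\sum_Ch(C)$. If $h(C)=\rho(C)$ for every component $C$, take $S'=S$.

Otherwise, for some $C$, a nonzero combination of the rows of $J_{\mathcal A(C)}$ vanishes on $\mathbb C^C$. Hence some minimal $y\in\Sigma(\mathcal E_C,\mathcal V\setminus C)$ has $\omega_y\ne0$. By Lemma 2(i), some component of its support has two vertices outside $C$. That component also contains a vertex $v\in C$.

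By Lemma 2(ii), every $x\in\mathbb C^C$ in the kernel of $J_{\mathcal A(C)}$ vanishes at $v$. So the restricted kernel for $S$ is contained in the restricted kernel for $S\setminus\{v\}$. Comparing dimensions gives $h(S)\ge h(S\setminus\{v\})+2$. Now apply the induction hypothesis to $S\setminus\{v\}$. ∎

The last lemma is a homogeneous form of the Fisher–Fuller argument [8].

**Lemma 6.** *Let $M$ be a real square matrix with nonzero leading principal minors, and let $a\in(0,1]$. There are a real diagonal matrix $K$, a positive definite quadratic form $V$ and $c>0$ such that $\dot V\le-c\|\varepsilon\|^{1+a}$ along*
$$\dot\varepsilon=MK\sigma,\qquad\sigma_l=\mathrm{sgn}(\varepsilon_l)|\varepsilon_l|^a.$$

*Proof.* We use induction on the size, the scalar case being immediate. Write
$$M=\begin{bmatrix}\alpha&b^T\\ f&M_1\end{bmatrix},\qquad\varepsilon=(\varepsilon_1,\varepsilon').$$
The Schur complement $M'=M_1-fb^T/\alpha$ has nonzero leading minors. Let $K'$ and $V'$ be given for it by induction. Put
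$$K=\operatorname{diag}(\kappa_1,K'),\qquad\eta=\varepsilon'-f\varepsilon_1/\alpha,\qquad V=\varepsilon_1^2+V'(\eta).$$
Then $\dot\eta=M'K'\sigma'$, where $\sigma'$ is the part of $\sigma$ belonging to $\varepsilon'$. Therefore
$$\dot V=2\alpha\kappa_1|\varepsilon_1|^{1+a}+R(\varepsilon).$$
The function $R$ is continuous, homogeneous of degree $1+a$, and independent of $\kappa_1$. It is negative when $\varepsilon_1=0$ and $\varepsilon'\ne0$.

On the compact set $\{\|\varepsilon\|=1,\ R\ge0\}$, the quantity $|\varepsilon_1|$ is thus bounded away from zero. Making $\alpha\kappa_1$ sufficiently negative gives $\dot V<0$ on the unit sphere, and homogeneity finishes the proof. ∎

## IV. Stability Analysis

We can now state the main result.

**Theorem 1.** *Let $\mathcal G$ be connected and undirected, and let $p$ be generic. The following are equivalent.*

*(a) For every $X\subseteq\mathcal V$, with $C$ running over the components of $\mathcal G-X$,*
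$$r(\mathcal E)-1\ \le\ 2|X|+\sum_C\big(r(\mathcal E_C)-1\big).\tag{5}$$

*(b) Some basis of all angles has at most two members at each agent.*

*(c) Some admissible law is exponentially stabilizing.*

*(d) Some admissible law is robustly stabilizing.*

*If these hold, then for each $a\in(0,1]$ there are an assignable set $B$ and gains for which (3) is robustly stabilizing. For $z(0)$ near $p$, the error $\delta$ tends to zero exponentially if $a=1$, and reaches zero in finite time if $a<1$. No two agents collide, and the total distance travelled is $O(\|\delta(0)\|)$.*

*Proof.* Lemma 5 with $W=\mathcal V$ shows that (a) and (b) are equivalent. The rest of the proof has three steps.

*Step 1: (b) implies (c), (d) and the final assertions.*

By Lemma 4, choose an assignable basis $B$ such that $M_B$ has nonzero leading minors. Let $\varepsilon=(\varepsilon_l)_{l\in B}$ and $K=\operatorname{diag}(\kappa_l)$. Genericity gives $\sin\theta_l^*\ne0$, so $\|\varepsilon\|$ and $\|\delta\|$ are comparable near $p$. Under (3),
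$$\dot\varepsilon=M(z)K\sigma,\qquad M(p)=-\operatorname{diag}(\sin\theta_l^*)\,M_B,$$
with $M(z)$ continuous. Apply Lemma 6 to $M(p)$.

Both $\|\sigma\|$ and $\|u\|$ are $O(\|\varepsilon\|^a)$. Choose a small $\mu$ and a small closed ball $\Omega$ about $p$ in which no two agents coincide. Within $\Omega$, every solution of (2) then satisfies $\dot V\le-\frac c2\|\varepsilon\|^{1+a}$. While $V>0$, this gives
$$\frac{d}{dt}\sqrt V\le-c_1(\sqrt V)^a,\qquad\|\dot z\|\le c_2(\sqrt V)^a,\tag{6}$$
with constants $c_1,c_2>0$. If $V$ reaches zero, it stays zero and the agents stop.

By (6), the length travelled within $\Omega$ is at most $(c_2/c_1)\sqrt{V(0)}$. A solution starting close enough to $p$ therefore never leaves $\Omega$, and $p$ is Lyapunov stable. The first inequality in (6) gives exponential decay for $a=1$ and finite-time convergence for $a<1$. For $a=1$ the law is smooth.

*Step 2: (c) implies (a).*

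Fix $X$, and put $S=\mathcal V\setminus X$ and $q=\rho(S)+2|X|$. Since $\rho(S)\le N(S)$, it suffices to show that $q\ge m$.

Let $A=Du(p)$ and $J=J_{\mathcal A(\mathcal V)}$. Linearizing the exponential estimate at $p$ gives
$$\|Je^{At}x\|\le ce^{-\lambda t}\|Jx\|.$$
Thus $Ax=0$ implies $Jx=0$, and so $\operatorname{rank}A\ge m$.

Because $U_i(0)=0$ in (1), the rows of $A$ belonging to $S$ lie in the row space of $J_{\mathcal A(S)}$. There are $2|X|$ other rows. Hence $\operatorname{rank}A\le q$.

*Step 3: (d) implies (a).*

Keep the notation of Step 2 and suppose $q<m$. Then $X\ne\emptyset$, so $2\le q\le m-1$.

Let $\xi\in\mathbb R^m$ list the errors $\delta_l$ of a basis of all angles, and let $J_0(z)$ be its Jacobian. Freeze the frames in (1) by setting
$$w_i(\xi)=g^*_{ij_i}U_i(\delta^{(i)}(\xi)),\qquad f(\xi)=J_0(p)w(\xi).$$
We first show that the origin is asymptotically stable for $\dot\xi=f(\xi)$. Using the pseudoinverse, define
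$$Q(z)=I+J_0(z)^+\big(J_0(p)-J_0(z)\big).$$
Then $Q(p)=I$ and $J_0(z)Q(z)=J_0(p)$.

Given a solution $\xi(t)$ with $\xi(0)$ small, choose $z(0)$ close to $p$ with these errors, and solve $\dot z=Q(z)w(\xi(t))$. The basis errors of $z(t)$ are exactly $\xi(t)$. In a small ball about $p$, this curve satisfies (2), because $Q(z)$ is close to $I$ and $g_{ij_i}$ is close to $g^*_{ij_i}$. By (d), $z(t)$ stays close to $p$ and $\xi(t)\to0$. This proves the asymptotic stability.

If the origin is asymptotically stable for a continuous vector field $f$ on $\mathbb R^m$, then $f/\|f\|$ has degree $(-1)^m$ on small spheres; see [16] and [12, Section 11.1]. We now show that the degree is zero.

Let $\zeta(\xi)\in\mathbb R^{\rho(S)}$ list the errors of a basis of $\mathcal A(S)$. For $i\in S$, the velocity $w_i$ is a continuous function of $\zeta$. Therefore $f=\Gamma\circ\Phi$, where
$$\Phi(\xi)=\big(\zeta(\xi),(w_i(\xi))_{i\in X}\big)\in\mathbb R^q$$
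and $\Gamma$ is continuous on an open neighborhood of $0$ in $\mathbb R^q$.

On a small sphere, $f/\|f\|$ thus factors through the open set $\{\Gamma\ne0\}\subseteq\mathbb R^q$. An open subset of $\mathbb R^q$ has no homology in dimension $m-1\ge q$. So the degree is zero, a contradiction. ∎

**Remark 2.** The necessity statements concern the two notions of stabilization defined in Section II. They say nothing about laws with memory or a clock, or about convergence that is neither exponential nor robust.

When (5) fails, its failure measures the communication required. Let $d(\mathcal G)\ge0$ be the maximum over $X$ of the left side of (5) minus the right side.

**Corollary 1.** *Allow $s$ real signals, each a $C^1$ function of one agent's angle errors, to be broadcast and used as arguments of every $U_i$. For generic $p$, local exponential stabilization at rest is then possible if and only if $s\ge d(\mathcal G)$.*

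*Proof.* The signals raise the rank bound in Step 2 by at most $s$. This proves necessity.

Conversely, Lemmas 4 and 5 give $m-d(\mathcal G)$ assignable angles whose matrix has nonzero leading minors. Extend them to a basis, one angle at a time. Subtract earlier rows from the new row so that it annihilates the earlier velocity vectors. By independence the result is a nonzero form, so it is nonzero on some velocity of a single agent.

Use that velocity for the next column, which makes the next leading minor nonzero. The agent expresses it as a fixed complex multiple of one of its bearings, and receives the new angle error by broadcast. Step 1 then applies with $a=1$. ∎

## V. Formation Behaviors in the Plane

In this section $\mathcal G$ is rigid. Then $m=2n-4$ and $\ker J_{\mathcal A(\mathcal V)}=\mathcal T$, where $\mathcal T=\mathbb Cp+\mathbb C\mathbf 1$. Near $p$, we have $\delta=0$ exactly when $z$ is similar to $p$.

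### A. Rigid Formations at Rest

If $|\mathcal V\setminus S|\ge2$, then
$$r(\mathcal E_S)\ \ge\ r(\mathcal E)-r(\mathcal E\setminus\mathcal E_S)\ \ge\ 2|S|.\tag{7}$$
A nonempty set $S$ is an *ear* if $\mathcal G[S]$ is connected, $|\mathcal V\setminus S|\ge2$ and $r(\mathcal E_S)=2|S|$. A vertex of degree two is an ear. By (7), deleting an ear leaves a rigid graph. Ears are *separated* if they are disjoint and no edge joins two of them.

**Theorem 2.** *A rigid graph satisfies (5) if and only if it does not contain five separated ears. In particular, every generically globally rigid graph satisfies (5).*

*Proof.* A rigid graph is 2-connected. So for $|X|\le1$ there is a single component $C$, with $\mathcal E_C=\mathcal E$, and (5) holds.

Let $|X|\ge2$. By (7), a component $C$ contributes $2|C|-1$ to (5) if it is an ear, and at least $2|C|$ otherwise. The right side of (5) is thus at least $2n$ minus the number of components that are ears. The left side is $2n-4$, so failure requires five separated ears.

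Conversely, given five separated ears, let $X$ be the complement of their union. The right side of (5) is then $2n-5$.

Finally, an ear gives $r(\mathcal E_S)+r(\mathcal E\setminus\mathcal E_S)=r(\mathcal E)$ with both sets nonempty, so the rigidity matroid is disconnected. A globally rigid graph with $n\ge4$ is 3-connected and redundantly rigid, and such a graph has a connected rigidity matroid [17]. It therefore has no ears. A triangle is too small to contain five. ∎

### B. Rigid Formations in Translation

An ear has $2|S|$ degrees of freedom but measures only $2|S|-1$ independent angles. At rest, it cannot correct its remaining error by itself. In a moving formation that error changes its heading, and we can use this effect for control. Consider the admissible law
$$\dot z_i=\frac{g_{ij_i}}{g^*_{ij_i}}\Big(v+\sum_{l\in\mathcal A(\{i\})}\beta_l\delta_l\Big),\qquad v,\beta_l\in\mathbb C.\tag{8}$$

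**Theorem 3.** *Let $\mathcal G$ be rigid and $p$ generic. For every $v$ outside a finite union of lines through the origin, there are neighbors $j_i$ and gains $\beta_l$ with the following property. Every solution of (8) starting near $p$ is free of collisions, and for some $\alpha\in\mathbb C$ near $1$,*
$$z_i-z_j\to\alpha(p_i-p_j),\qquad\dot z_i\to\frac{\alpha}{|\alpha|}\,v$$
*exponentially, for all $i$ and $j$.*

*Proof.* The linearization of (8) at $p$ is
$$(Ax)_i=(A_0x)_i+\sum_{l\in\mathcal A(\{i\})}\beta_l\,d\theta_l(x),\qquad(A_0x)_i=\iota v\,\psi_{ij_i}(x).$$
It maps $\mathcal T$ into itself. We show by induction on $n\ge2$ that $A$ can be made Hurwitz on $\mathbb C^n/\mathcal T$. For a single edge this quotient is zero, so let $n\ge3$.

*Step 1: graphs without ears.*

Theorems 1 and 2 and Lemmas 4 and 6 give a basis $B$ and a diagonal $K$ with $M_BK$ Hurwitz. Set $\beta_l=\gamma\kappa_l(g^*_{ij}+g^*_{ik})$ for $l=(i;j,k)\in B$, and $\beta_l=0$ otherwise.

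The map $J_B$ identifies the quotient with $\mathbb R^m$. There $A$ acts as $\gamma M_BK$ plus a fixed matrix, which is Hurwitz for large $\gamma$.

*Step 2: graphs with an ear.*

Fix an inclusion-minimal ear $S$. Give the other agents the law obtained by induction for the rigid graph $\mathcal G-S$. Then $\mathbb C^S$ is invariant under $A$, and it meets $\mathcal T$ only in zero. It remains to make $A$ Hurwitz on $\mathbb C^S$.

By minimality and (7), every nonempty connected proper subset $C$ of $S$ has $r(\mathcal E_C)-1\ge2|C|$. Lemma 5 therefore gives an assignable set $B\subseteq\mathcal A(S)$ of size $2|S|-1$. By (4) it is a basis of $\mathcal A(S)$. Choose it as in Lemma 4. Exactly one agent $s\in S$ is the apex of a single member of $B$.

The kernel of $J_B$ on $\mathbb C^S$ is a line $\mathbb Rx^0$, and $\psi_e(x^0)$ takes one value on all of $\mathcal E_S$. If this value were zero, rigidity would give $x^0\in\mathcal T\cap\mathbb C^S=0$. So we may scale $x^0$ to make the value $1$. Then $x^0$ depends only on $\mathcal G$, $p$ and $S$, and
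$$(A_0x^0)_s=\iota v.$$
Since $M_B$ is nonsingular, the vectors $b_l$ span a complement of $\mathbb Rx^0$ in $\mathbb C^S$. This span contains $\mathbb C^{S\setminus\{s\}}$, so $x^0_s\ne0$.

We exclude the line of velocities $v$ with $\iota v\in\mathbb Rx_s^0$. Now replace the bisector vector at $s$ by a vector $b\in\mathbb C$. Each leading minor of $M_B$ becomes a constant or a real-linear function of $b$, and none of them vanishes identically. We can therefore choose $b$ so that all these minors are nonzero and the line $\mathbb Rb$ strictly separates $\iota v$ from $x_s^0$.

Let $D$ be the matrix whose columns are the modified vectors $b_l$. By Lemma 6, choose $K$ with $J_BDK$ Hurwitz. Choose the gains at $S$ so that
$$A=A_0+\gamma DKJ_B\quad\text{on }\mathbb C^S.$$
The range of $D$ is $\{x\in\mathbb C^S:x_s\in\mathbb Rb\}$. In the splitting $\operatorname{range}D\oplus\mathbb Rx^0$, the matrix of $A$ is
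$$\begin{bmatrix}\gamma KJ_BD+O(1)&O(1)\\O(1)&\lambda\end{bmatrix},\qquad\lambda=\frac{\operatorname{Im}(\iota v/b)}{\operatorname{Im}(x^0_s/b)}<0,$$
where the $O(1)$ blocks do not depend on $\gamma$.

As $\gamma\to\infty$, one eigenvalue tends to $\lambda$. The others, divided by $\gamma$, tend to the eigenvalues of $KJ_BD$, which are those of $J_BDK$. Hence $A$ is Hurwitz on $\mathbb C^S$ for large $\gamma$. This completes the induction, with one excluded line for each ear removed.

*Step 3: the nonlinear system.*

Let $\xi$ list the errors of a basis of all angles, and put $\alpha=(z_2-z_1)/(p_2-p_1)$. Then $(\xi,\alpha)$ are local coordinates on configurations modulo translation.

When $\xi=0$, all agents have the velocity $\alpha v/|\alpha|$. Thus
$$\dot\xi=G(\xi,\alpha)\xi,\qquad\dot\alpha=O(\|\xi\|),$$
where $G$ is continuous and $G(0,1)$ is the Hurwitz matrix just constructed.

A quadratic Lyapunov function gives exponential decay of $\xi$ as long as $(\xi,\alpha)$ stays near $(0,1)$. During that time the total variation of $\alpha$ is $O(\|\xi(0)\|)$. So solutions starting close enough remain in this neighborhood, which we take free of collisions, and they converge exponentially. ∎

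**Remark 3.** Rigidity is also necessary in Theorem 3. A nonrigid graph has configurations arbitrarily near $p$ with the same bearings and a different shape. Any admissible law that translates $p$ also translates these configurations without changing their shape.

## VI. Examples

*Low degree.* If all degrees are at most three, the angles at each agent have rank at most two. Every basis is then assignable, so Theorem 1 applies. This includes the cycles of [1].

*Independent edges.* If $r(\mathcal E)=|\mathcal E|$, then (5) becomes
$$e(X)+c(\mathcal G-X)\le2|X|+1,$$
where $e(X)$ counts the edges inside $X$ and $c$ counts components. Taking $X$ to be a single vertex shows that a tree qualifies exactly when its maximum degree is at most three.

*Triangles on a common edge.* Let agents $1$ and $2$ be adjacent, and let $k$ further agents be adjacent to both. This graph is rigid and triangulated, with $m=2k+2$. For $X=\{1,2\}$, condition (5) reads $2k+2\le4+k$.

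For $k=4$, an assignable basis consists of the four angles at the outer agents together with $(1;2,3)$, $(1;2,4)$, $(2;1,5)$ and $(2;1,6)$. For $k=5$, no admissible law stabilizes a generic target exponentially or robustly at rest. The same seven agents can keep their shape in translation by Theorem 3.

*Redundant edges.* The graph $K_{3,8}$ is 3-connected and redundantly rigid, so it satisfies (5). A spanning minimally rigid subgraph has $19$ edges. Exactly five of the eight agents on the larger side then have degree two, so every such subgraph fails (5). The problem therefore cannot be reduced to minimally rigid subgraphs.

## VII. Conclusion

For generic planar targets on connected undirected graphs, the count (5) decides whether memoryless feedback from local bearings can stabilize the formation at rest, exponentially or robustly. Whenever it can, two bisectors per agent are enough. For translating formations, rigidity alone is the right condition, apart from finitely many directions of travel.

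The results are local, and the gains are designed from the whole target. We give no estimate of the region of attraction or of the spread of the gains. Directed sensing also remains open, because the exchange in Lemma 4 requires that neighbors see each other.

## References

[1] S. Zhao, F. Lin, K. Peng, B. M. Chen and T. H. Lee, "Distributed control of angle-constrained cyclic formations using bearing-only measurements," *Systems & Control Letters*, vol. 63, pp. 12–24, 2014; arXiv:1210.7410.

[2] M. Basiri, A. N. Bishop and P. Jensfelt, "Distributed control of triangular formations with angle-only constraints," *Systems & Control Letters*, vol. 59, 2010.

[3] L. Chen, M. Cao and C. Li, "Angle rigidity and its usage to stabilize planar formations," arXiv:1908.01542.

[4] G. Jing, G. Zhang, H. W. J. Lee and L. Wang, "Angle-based shape determination theory of planar graphs with application to formation stabilization," *Automatica*, vol. 105, 2019.

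[5] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Automatic Control*, vol. 61, pp. 1255–1268, 2016.

[6] J. Huang and G. Jing, "Signed angle rigid graphs for network localization and formation control," arXiv:2505.19945.

[7] L. Theran, D. Zelazo, S. Dewar and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423.

[8] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[9] C. Yu, B. D. O. Anderson, S. Dasgupta and B. Fidan, "Control of minimally persistent formations in the plane," *SIAM J. Control Optim.*, vol. 48, 2009.

[10] S. Dewar, G. Grasegger, A. Nixon, Z. Rosen, W. Sims, M. Sitharam and D. Urizar, "Angular constraints on planar frameworks," arXiv:2403.16145.

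[11] W. Whiteley, "Some matroids from discrete applied geometry," *Contemporary Mathematics*, vol. 197, 1996.

[12] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.

[13] H. Garcia de Marina, B. Jayawardhana and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robotics*, vol. 32, 2016.

[14] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Engineering Mathematics*, vol. 4, 1970.

[15] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[16] M. A. Krasnosel'skiĭ and P. P. Zabreĭko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[17] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.
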